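# How far must a knapsack be overfilled to approximate its min–max regret?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min–max regret knapsack problem with $k$ discrete scenarios has no approximation ratio unless P = NP, even for $k=2$. We determine how far the capacity $d$ must be exceeded to obtain one, when regrets and the optimum still refer to the original capacity. Adding $k$ items to a feasible solution is sufficient. It gives optimal regret in polynomial time for constant $k$, and a fully polynomial-time approximation scheme for arbitrary $k$. Unless P = NP, $k-1$ items are not sufficient: even capacity $kd$ allows no ratio $2^{p(n)}$, where $n$ is the number of items and $p$ is any polynomial. For constant $k$, capacity $d+(k-1+\delta)w_{\max}$ gives optimal regret for every $\delta>0$, where $w_{\max}$ is the largest weight. The dependence on $k$ is due to the unknown optimal values of the scenarios. If these values are given, a single extra item yields a fully polynomial-time approximation scheme for every constant $k$. A single extra item also suffices, for arbitrary $k$, on instances of optimum zero.

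*Keywords:* Min–max regret; Knapsack; Approximation; Resource augmentation; fptas

## 1. Introduction

The min–max regret criterion compares a solution, in each scenario, with the best solution for that scenario, and retains the largest difference. We study it for the knapsack problem in the discrete scenario case. The weights and the capacity $d$ are certain, and the item values are described by a list of $k$ scenarios.

For constant $k$, Kouvelis and Yu [15] solved this problem in pseudo-polynomial time. Aissi, Bazgan and Vanderpooten [2] proved that it has no approximation ratio, even for $k=2$, whereas min–max regret shortest path and spanning tree have a fully polynomial-time approximation scheme (fptas). They connect this contrast with the instances of optimum zero, which are easy to recognize for polynomial problems and hard to recognize for knapsack.

The same obstacle arises whenever the underlying problem is NP-hard [6,13], and the known ways around it weaken the objective. Büsing et al. [6] add the norm of a reference point to it. For interval data, Ganesh et al. [9] and Klasing et al. [14] compare a solution with a multiple of each scenario optimum.

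For the classical knapsack problem there is another remedy: one extra item, or a little extra capacity, is enough to match the optimal value in polynomial time. We therefore keep the objective and ask *how far the knapsack must be overfilled for the regret to become approximable*. We have not found this question in the literature. Existing schemes for integer programs with resource augmentation [5] and for partially exact Pareto sets [11] do not answer it. Their errors are proportional to item values or solution values, which can be arbitrarily large compared with the optimal regret.

There is an obvious upper bound. Solving each scenario separately with a little extra capacity, and taking the union, gives a set of weight at most $(k+\delta)d$ with no regret. We prove that the factor $k$ cannot be improved: with capacity $kd$, not even an exponential ratio is possible. On the other hand, a feasible solution plus $k$ items is enough, however small the items are compared with $d$. Thus the number of extra items needed is exactly $k$.

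We then locate the source of this cost. The zero-optimum instances, on which the proof in [2] rests, need only one extra item. For constant $k$, all instances need only one extra item once the $k$ optimal scenario values are given. The reason is an exchange property: every solution of small regret omits a single item that can compensate for rounding errors in all scenarios at once. Table 1 collects the results.

**Table 1.** Guarantees on the maximum regret. Negative results assume P ≠ NP.

| Extra information | Allowance | Constant $k$ | Non-constant $k$ |
|---|---|---|---|
| None | $k-1$ items, or capacity $kd$ | No ratio $2^{p(n)}$ | No ratio $2^{p(n)}$ |
| None | $k$ items | Ratio 1 | fptas |
| None | Capacity $d+(k-1+\delta)w_{\max}$ | Ratio 1 | Open |
| Scenario optima | None | No ratio [2] | No ratio [2] |
| Scenario optima | One item | fptas | Ratio $(1+\varepsilon)k$ |
| The optimum is 0 | One item | No regret | No regret |

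Several tools are borrowed. We use dynamic programming on rounded values [7,12], the rounding of extreme points with few fractional variables [8], and the averaging argument behind the ratio $k$ for polynomial problems [3]. The last step of our lower bound is the prefix-pruning argument known from the study of membership comparable sets [1,4,16].

Section 2 contains definitions and basic lemmas. Section 3 treats a constant number of scenarios, and Section 4 a non-constant number.

## 2. Preliminaries

### 2.1. Min–max regret knapsack with an allowance

An instance $I$ consists of items $N=\{1,\dots,n\}$, a capacity $d$, integer weights $1\le w_i\le d$, and values $v_i^s\in\mathbb N$ for each scenario $s\in S=\{1,\dots,k\}$. For $x\subseteq N$, write $w(x)=\sum_{i\in x}w_i$ and $\mathrm{val}(x,s)=\sum_{i\in x}v_i^s$. The set $x$ is *feasible* if $w(x)\le d$. We assume that $N$ is not feasible, since otherwise the instance is trivial.

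Let $\mathrm{val}^*_s$ be the largest value of a feasible set in scenario $s$. For any set $y$, feasible or not, let
$$R(y,s)=\mathrm{val}^*_s-\mathrm{val}(y,s),\qquad R_{\max}(y)=\max_{s\in S}R(y,s).$$
Feasible sets have non-negative regret in every scenario. We denote by $\mathrm{opt}$ the minimum of $R_{\max}$ over feasible sets, and by $x^*$ a feasible set attaining it. A set $y$ has *ratio* $\alpha$ if $R_{\max}(y)\le\alpha\,\mathrm{opt}$.

A set is *$t$-feasible* if it is the union of a feasible set and at most $t$ items. This is tested by removing its $t$ heaviest items. A $t$-feasible set has weight at most $d+tw_{\max}\le(t+1)d$.

We write $x+i$ and $x-i$ for adding and removing an item. Accuracy parameters are rationals in $(0,1]$.

### 2.2. Two classical subroutines

The first subroutine is the knapsack fptas [12], run with relative error $\eta/(nB)$.

**Lemma 1.** *Let $F$ be feasible, let $U$ be disjoint from $F$, and let $q_i\ge0$ be rational profits with $q_i\le B$ for $i\in U$. Among the feasible sets $z$ with $F\subseteq z\subseteq F\cup U$, one that maximizes $q(z)$ up to an additive error $\eta$ can be found in time polynomial in the size of the data and in $B/\eta$.*

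**Lemma 2.** *Let $k$ be constant. Let $c^0,\dots,c^k$ be integer vectors indexed by $U\subseteq N$, with $0\le c_i^j\le b_j$ for $j\ge1$. In time polynomial in the size of the data and in $1/\eta$, one can compute a list of subsets of $U$ with the following property. For every $x\subseteq U$, some listed $z$ satisfies*
$$c^0(z)\ge c^0(x),\qquad |c^j(z)-c^j(x)|\le\eta b_j\quad(j=1,\dots,k).$$

**Proof.** Ignore the indices $j\ge 1$ with $b_j=0$. For the other $j\ge1$, replace $c_i^j$ by $\lfloor nc_i^j/(\eta b_j)\rfloor$. There are at most $(n^2/\eta+1)^k$ vectors of rounded sums. Dynamic programming over the items finds, for each attainable vector, a set maximizing $c^0$. Two sets with the same vector differ by at most $\eta b_j$ in $c^j$. □

### 2.3. Critical values

The *critical value* $P_s$ of scenario $s$ is the largest integer $P$ for which $\{i:v_i^s\ge P\}$ is infeasible. It measures both what one extra item can gain and how precisely $\mathrm{val}^*_s$ can be computed.

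**Lemma 3.** *Let $s\in S$ and let $x$ be feasible.*

*(a) Some item $i\notin x$ has $v_i^s\ge P_s$.*

*(b) Every item $i\notin x$ has $v_i^s\le nP_s+R(x,s)$.*

*(c) A number $u_s$ with $\mathrm{val}^*_s\le u_s\le\mathrm{val}^*_s+\eta P_s$ can be computed in time polynomial in $|I|$ and $1/\eta$.*

**Proof.** Part (a) follows from the definition.

For (b), we may assume that $v_i^s>P_s$. The set $H=\{j:v_j^s>P_s\}$ is feasible and contains $i$. Each item of $x\setminus H$ has value at most $P_s$. Hence $\mathrm{val}^*_s\ge\mathrm{val}(H,s)\ge\mathrm{val}(x,s)+v_i^s-nP_s$.

For (c), if $P_s=0$ then $H$ is optimal in scenario $s$. Otherwise, by (b), every optimal set for $s$ contains $F=\{i:v_i^s>nP_s\}$. Apply Lemma 1 with $U=N\setminus F$, $q=v^s/P_s$ and $B=n$. For the resulting set $z$, take $u_s=\mathrm{val}(z,s)+\eta P_s$. □

We call $\eta$ the *precision* of the numbers $u_s$. They give a computable upper bound on the maximum regret:
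$$\bar R(y)=\max_{s\in S}\,\bigl(u_s-\mathrm{val}(y,s)\bigr)\ \ge\ R_{\max}(y).$$
From now on, the scenarios are numbered so that $P_k=\min_sP_s$, except in Section 3.2.

## 3. Constant number of scenarios

### 3.1. Reaching the optimal regret

One extra item per scenario pays for both the rounding and the error in $u_s$. For the scenario of smallest critical value, this item can be replaced by a little extra capacity.

**Theorem 1.** *For constant $k$, a set $y$ with $R_{\max}(y)\le\mathrm{opt}$ can be computed*

*(i) in polynomial time, with $y$ being $k$-feasible;*

*(ii) in time polynomial in $|I|$ and $1/\delta$, with $w(y)\le d+(k-1+\delta)w_{\max}$.*

**Proof.** Compute the $u_s$ with precision $1/4$.

(i) Enumerate all tuples $(e_1,\dots,e_k)$ of items. For each tuple, put $b_s=v^s_{e_s}$ and
$$E=\{e_1,\dots,e_k\},\qquad F=\{i:v_i^s>b_s\text{ for some }s\},\qquad U=N\setminus(F\cup E).$$
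Apply Lemma 2 with $c^0=-w$, $c^s=v^s$ and $\eta=1/4$. Each listed $z$ for which $F\cup z$ is feasible gives a candidate $F\cup z\cup E$. Return a candidate minimizing $\bar R$.

Consider the tuple in which $e_s$ is a most valuable item outside $x^*$ in scenario $s$. Then $F\subseteq x^*\subseteq F\cup U$, and $b_s\ge P_s$ by Lemma 3(a). The set $z$ listed for $x^*\setminus F$ gives a candidate $y^*$ with
$$\mathrm{val}(y^*,s)\ge\mathrm{val}(x^*,s)-\tfrac14b_s+b_s\ge\mathrm{val}(x^*,s)+\tfrac34P_s\tag{1}$$
for all $s$. Thus $\bar R(y^*)\le\mathrm{opt}$.

(ii) Enumerate only $e_1,\dots,e_{k-1}$, and define $E$, $F$ and $U$ from the scenarios $s<k$. Apply Lemma 2 with $\eta=\min\{\delta,1/4\}$ and $c^0=v^k$. The other vectors are $v^1,\dots,v^{k-1}$ and $w$, the last one with bound $w_{\max}$. Keep the candidates $F\cup z\cup E$ with $w(F\cup z)\le d+\delta w_{\max}$. As before, some candidate $y^*$ satisfies (1) for all $s<k$. It also satisfies $\mathrm{val}(y^*,k)\ge\mathrm{val}(x^*,k)$.

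Return a candidate $y$ minimizing
$$\sigma(y)=\max\Bigl\{u_k-\mathrm{val}(y,k),\ \max_{s<k}\bigl(u_s-\mathrm{val}(y,s)+\tfrac12P_k\bigr)\Bigr\}.$$
Let $\theta=u_k-\mathrm{val}^*_k$, an unknown number in $[0,P_k/4]$. For $y^*$, the first term is at most $\mathrm{opt}+\theta$. The term of a scenario $s<k$ is at most $\mathrm{opt}-P_s/2+P_k/2\le\mathrm{opt}$. Therefore $\sigma(y)\le\mathrm{opt}+\theta$. This gives $R(y,k)\le\sigma(y)-\theta\le\mathrm{opt}$, and $R(y,s)\le\sigma(y)-P_k/2\le\mathrm{opt}$ for $s<k$. □

### 3.2. Non-approximability with capacity $kd$

The union of $k$ optimal sets, one for each scenario, has weight at most $kd$ and no regret. Nevertheless, no set of that weight with an acceptable ratio can be found efficiently. We use the following NP-complete problem [10].

SUBSET SUM

*Input:* Positive integers $a_1,\dots,a_m$ and a target $t$.

*Question:* Does some subset of these integers have sum $t$?

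**Theorem 2.** *Fix $k\ge1$ and a polynomial $p$. Unless P = NP, no polynomial-time algorithm returns, for every instance with $k$ scenarios, a set $y$ with*
$$w(y)\le kd\qquad\text{and}\qquad R_{\max}(y)\le2^{p(n)}\,\mathrm{opt}.$$
*This holds even if every item has a positive value in only one scenario.*

**Proof.** Suppose that such an algorithm exists. We may assume that $p$ has non-negative integer coefficients.

*An exclusion procedure.* Consider positive integers $a_1,\dots,a_m$ of sum $A$, and $k$ targets with $0<t_j<A$. Call the index $j$ *positive* if some subset has sum $t_j$. We give a polynomial procedure that either finds a subset of sum $t_1$, or returns an index that is not the largest positive index. If no index is positive, any index may be returned.

Put $n=k(m+1)$, $d=(2A+1)^k$, and
$$W_j=(2A+1)^{k-j},\qquad \tau_j=A\sum_{l>j}W_l=\frac{W_j-1}{2},\qquad V_j=\bigl((A+1)2^{p(n)}+1\bigr)^{j-1}.$$
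For each $j$ we create the following items, which have value 0 outside scenario $j$:

- a group $L_j$ of $m$ items, the $i$th having weight $a_iW_j$ and value $a_iV_j$;
- an item $h_j$ of weight $d-t_jW_j-\tau_j$ and value $(A-t_j+1)V_j$.

The instance has polynomial size. Its weights lie in $[1,d]$, because
$$t_jW_j+\tau_j<(t_j+1)W_j\le AW_j<d.\tag{2}$$
The *sum* of a subset of $L_j$ means the sum of the corresponding $a_i$.

In scenario $j$, the best set without $h_j$ is $L_j$, of value $AV_j$. By (2), a feasible set containing $h_j$ meets $L_j$ in a subset of sum at most $t_j$, and every such subset fits with $h_j$. Hence $\mathrm{val}^*_j=(A+1)V_j$ if $j$ is positive, and $\mathrm{val}^*_j=AV_j$ otherwise.

Let $y$ be the set returned by the algorithm. We claim:

(∗) If $j$ is the largest positive index, then $h_j\in y$ and $y\cap L_j$ has sum at least $t_j$.

Indeed, take $h_j$, a subset of $L_j$ of sum $t_j$, and all the groups $L_l$ with $l>j$. This set has weight exactly $d$. Its regret is 0 in scenarios $j,\dots,k$, and at most $(A+1)V_l$ in each scenario $l<j$. Therefore $2^{p(n)}\mathrm{opt}<V_j$, and so $R(y,j)<V_j$. All values in scenario $j$ are multiples of $V_j$, so $\mathrm{val}(y,j)\ge(A+1)V_j$. This proves (∗).

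If $y$ omits some $h_j$, the procedure returns $j$, which is correct by (∗). Otherwise, using $w(y)\le kd$ and (2),
$$w(y\cap L_1)\le\sum_{j=1}^k(t_jW_j+\tau_j)\le t_1W_1+2\tau_1<(t_1+1)W_1.$$
So $y\cap L_1$ has sum at most $t_1$. If its sum equals $t_1$, the procedure outputs it. If its sum is smaller, the procedure returns 1, which is again correct by (∗).

*Solving* SUBSET SUM. View the subsets of a given instance as 0–1 strings. For $\ell=0,1,\dots$, we maintain a list of prefixes of length $\ell$, starting from the empty prefix. Each prefix leaves a residual target, to be met by the remaining integers. These integers are the same for all prefixes of length $\ell$; let $A$ be their sum. Stage $\ell$ has three steps.

1. Accept if a residual target equals $0$ or $A$. Delete the prefixes whose residual target is outside $[0,A]$.
2. While at least $k$ prefixes remain, choose $k$ of them and number them in increasing lexicographic order. Run the exclusion procedure on their residual targets. Accept if it finds a subset; otherwise delete the prefix whose index it returns.
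3. Reject if the list is empty. Otherwise, extend each prefix by 0 and by 1.

The list never has more than $2k$ entries. When no integers remain, we have $A=0$, so step 1 accepts or empties the list. Thus the running time is polynomial, and we accept only when a solution has been found.

Conversely, suppose that a solution exists, and consider the lexicographically largest one. Whenever its prefix is chosen in step 2, that prefix has the largest positive index. It is therefore never deleted, and we accept. Hence P = NP. □

**Corollary 1.** *Let $k$ be constant and assume P ≠ NP. Then no ratio $2^{p(n)}$ can be achieved in polynomial time with $k-1$ extra items, or with capacity $d+(k-1)w_{\max}$. In particular, neither allowance in Theorem 1 can be reduced.*

**Proof.** Both allowances give sets of weight at most $kd$. □

### 3.3. Given optimal scenario values

Suppose now that the numbers $\mathrm{val}^*_s$ are part of the input. Some allowance is still necessary for $k\ge2$, because the reduction in [2, Theorem 6] provides these numbers explicitly. Rounding up an extreme point of the natural linear relaxation uses up to $k$ extra items. We show that one is enough.

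Number the items so that $w_1\le\dots\le w_n$. Given an item $e$ and a number $\rho\ge0$, scan the items $i=e+1,\dots,n$ in order. *Accept* $i$ if
$$v_j^s\le v_i^s+\rho\quad\text{for all }s\in S\text{ and every }j\text{ that is }e\text{ or a previously rejected item},$$
and *reject* $i$ otherwise. Define
$$U(e,\rho)=\{j<e:\ v_j^s\le v_e^s+n\rho\text{ for all }s\in S\}.$$
Let $F(e,\rho)$ consist of the accepted items together with the items $j<e$ outside $U(e,\rho)$. The next lemma holds for any number of scenarios.

**Lemma 4.** *If $x$ is feasible and $R_{\max}(x)\le\rho$, there is an item $e\notin x$ such that*
$$F(e,\rho)\subseteq x\subseteq F(e,\rho)\cup U(e,\rho).$$

**Proof.** If $j<i$, $j\notin x$ and $i\in x$, then $x-i+j$ is feasible. Its value in scenario $s$ is at most $\mathrm{val}^*_s\le\mathrm{val}(x,s)+\rho$. Hence
$$v_j^s\le v_i^s+\rho\quad\text{for all }s.\tag{3}$$

Start with $e$ equal to the first item outside $x$, and run the scan from $e$. As long as its decisions agree with $x$, all rejected items are outside $x$. By (3), it then accepts every item of $x$ that it meets. So its first disagreement with $x$, if any, is the acceptance of an item $e'\notin x$. In that case, replace $e$ by $e'$ and restart the scan.

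After $r$ restarts, the following invariant holds: every $j\le e$ outside $x$ satisfies $v_j^s\le v_e^s+r\rho$ for all $s$. This is clear for $r=0$. At a restart, the acceptance of $e'$ gives $v_j^s\le v_{e'}^s+\rho$ for every $j\notin x$ with $e\le j<e'$. For $j<e$ outside $x$, the invariant then gives $v_j^s\le v_e^s+r\rho\le v_{e'}^s+(r+1)\rho$.

There are fewer than $n$ restarts. For the final $e$, the accepted items are exactly the items of $x$ after $e$. By the invariant, every $j<e$ outside $x$ belongs to $U(e,\rho)$. □

Thus $e$ and $\rho$ determine $x$, except on items that are worth little more than $e$ in every scenario.

**Theorem 3.** *For constant $k$, one can compute in time polynomial in $|I|$ and $1/\varepsilon$ a list of 1-feasible sets, one of which has ratio $1+\varepsilon$. If the numbers $\mathrm{val}^*_s$ are given, such a set can be selected from the list.*

**Proof.** Enumerate $e\in N$ and $\rho\in\{0,1,2,4,\dots\}$, up to twice the sum of all values. Put $F=F(e,\rho)$. Apply Lemma 2 to $U(e,\rho)$ with $c^0=-w$, $c^s=v^s$, $b_s=v_e^s+n\rho$ and $\eta=\varepsilon/(2n)$. List the sets $(F\cup z)+e$ for which $F\cup z$ is feasible.

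Some $\rho$ satisfies $\mathrm{opt}\le\rho\le2\,\mathrm{opt}$. Take the item $e$ that Lemma 4 gives for $x^*$ and this $\rho$. The set $z$ listed for $x^*\setminus F$ yields a set $y$ with
$$\mathrm{val}(y,s)\ge\mathrm{val}(x^*,s)-\eta(v_e^s+n\rho)+v_e^s\ge\mathrm{val}(x^*,s)-\varepsilon\,\mathrm{opt}$$
for all $s$. When the $\mathrm{val}^*_s$ are given, $R_{\max}$ can be evaluated on every listed set. □

The list is constructed without knowing the $\mathrm{val}^*_s$. For $k\ge2$, Theorem 2 therefore shows that the difficulty lies entirely in choosing from it.

## 4. Non-constant number of scenarios

The lower bound of Theorem 2 applies a fortiori when $k$ is part of the input, but the enumerations of Section 3 are no longer polynomial. We first show that the threshold is still exactly $k$ extra items. We then give two results for a single extra item.

**Theorem 4.** *For arbitrary $k$, a $k$-feasible set of ratio $1+\varepsilon$ can be computed in time polynomial in $|I|$ and $1/\varepsilon$. A $(k+1)$-feasible set of ratio 1 can be computed in polynomial time.*

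**Proof.** Let $\eta=\varepsilon/(4kn+1)$, so that $\eta<1/2$. Compute the $u_s$ with precision $\eta/k$. We construct candidates in two ways, and return a $k$-feasible candidate minimizing $\bar R$. The first construction succeeds if $P_k>4k\,\mathrm{opt}$, and the second otherwise.

*First construction.* Let $F=\{i:v_i^s>(n+1)P_s\text{ for some }s\}$. Skip this construction if $P_k=0$ or $F$ is infeasible. Otherwise, put $q_i=\sum_sv_i^s/P_s$, which is at most $k(n+1)$ outside $F$. Apply Lemma 1 with $U=N\setminus F$ and error $1/4$, obtaining $z$. For each $s$, add to $z$ an item outside $z$ of value at least $P_s$ in scenario $s$. This gives a $k$-feasible candidate $y$.

If $P_k>4k\,\mathrm{opt}$, then $F\subseteq x^*$ by Lemma 3(b), and
$$\sum_s\frac{R(z,s)}{P_s}\le\sum_s\frac{R(x^*,s)}{P_s}+\frac14\le\frac12 .$$
All terms are non-negative, so $R(z,s)\le P_s/2$ for each $s$. Consequently $\bar R(y)\le0$.

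*Second construction.* For each $Q\in\{v_1^k,\dots,v_n^k\}$, compute an optimal extreme point of the following linear program, if it is feasible:
$$\begin{aligned}\min\ r\quad\text{s.t.}\quad&\textstyle\sum_iv_i^s(\alpha_i+\beta_i)+r\ge u_s\qquad(s\in S),\\&\textstyle\sum_iw_i\alpha_i\le d,\qquad\sum_i\beta_i\le\eta,\\&\alpha_i,\beta_i\ge0,\quad\alpha_i+\beta_i\le1\qquad(i\in N),\\&\alpha_i=1\quad\text{if }v_i^k>Q.\end{aligned}$$
Each pair $(\alpha_i,\beta_i)$ lies in a triangle. Let $G$ be the set of items whose pair is not a vertex of that triangle, and let $J=\{i:\alpha_i=1\}$. The set $J$ is feasible and disjoint from $G$. The candidates are $J\cup G$ and the sets $J\cup G-j$ for $j\in G$.

We have $|G|\le k+1$. Otherwise, the items of $G$ and the variable $r$ would provide at least $k+3$ independent two-sided directions. Some non-zero combination of them would preserve the left-hand sides of the first $k+2$ constraints, contradicting extremality.

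Now let $Q$ be the largest value in scenario $k$ of an item outside $x^*$. We obtain a solution with $r=\mathrm{opt}$ as follows. Let $\alpha$ be the incidence vector of $x^*$. For each $s$, add $\eta/k$ to $\beta_i$ for one item $i\notin x^*$ with $v_i^s\ge P_s$.

Return to the optimal extreme point and write $\lambda_i=\alpha_i+\beta_i$. The vertex $(0,1)$ cannot occur, since $\eta<1$. Hence
$$\mathrm{val}(J,s)+\sum_{i\in G}\lambda_iv_i^s\ge u_s-\mathrm{opt}\qquad(s\in S).\tag{4}$$
Thus $J\cup G$ is $(k+1)$-feasible and $\bar R(J\cup G)\le\mathrm{opt}$. Taking $\varepsilon=1$ and minimizing $\bar R$ over the $(k+1)$-feasible candidates proves the second statement.

*Saving one item.* Assume that $P_k\le4k\,\mathrm{opt}$. Lemma 3(b) gives $Q\le(4kn+1)\mathrm{opt}$, that is, $\eta Q\le\varepsilon\,\mathrm{opt}$.

If $J\cup G$ is $k$-feasible, we are done. Otherwise $|G|=k+1$, and every item of $G$ weighs more than $d-w(J)\ge\sum_{i\in G}\alpha_iw_i$. It follows that $\sum_{i\in G}\alpha_i<1$, and so
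$$\sum_{i\in G}\lambda_i<1+\eta<\tfrac32.\tag{5}$$

Call $j\in G$ *essential* for $s$ if $\mathrm{val}(G-j,s)<\sum_{i\in G}\lambda_iv_i^s$. Suppose that two items $j,l$ are essential for the same scenario $s$. Then $\lambda_jv_j^s>(1-\lambda_l)v_l^s$ and $\lambda_lv_l^s>(1-\lambda_j)v_j^s$. Multiplying these inequalities gives
$$\lambda_j+\lambda_l>1.\tag{6}$$

We claim that some $j\in G$ is essential for no scenario $s<k$ and satisfies
$$\mathrm{val}(G-j,k)\ge\sum_{i\in G}\lambda_iv_i^k-\eta Q.\tag{7}$$
Note that $v_i^k\le Q$ for all $i\in G$.

Suppose first that each $s<k$ has at most one essential item. Then at least two items of $G$ are essential for no $s<k$. Choose $j$ among them so that $G-j$ still contains an item of $G$ of maximum value in scenario $k$. Then (7) follows from (5).

Suppose instead that some $s<k$ has two essential items. By (5) and (6), every other item of $G$ has $\lambda_i<\eta$. Let $g\in G$ maximize $\lambda_g$. Every pair satisfying (6) contains $g$, since otherwise $\lambda_g>1/2$ and (5) fails. So each scenario has at most one essential item besides $g$, and at most $k$ items are essential for some $s<k$. Let $j$ be a remaining item of $G$. It has $\lambda_j<\eta$, which gives (7).

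By (4) and the claim, the $k$-feasible candidate $J\cup G-j$ has $\bar R\le\mathrm{opt}+\eta Q\le(1+\varepsilon)\mathrm{opt}$. □

For capacity of the form $d+cw_{\max}$ and non-constant $k$, Theorems 2 and 4 show that $c=k-1$ is insufficient and that $c=k$ gives an fptas. We do not know whether the intermediate values of $c$ suffice, as they do for constant $k$.

The next theorem shows that, with given scenario optima and one extra item, knapsack essentially attains the ratio $k$ that averaging gives for polynomial problems [3].

**Theorem 5.** *For arbitrary $k$, if the numbers $\mathrm{val}^*_s$ are given, a 1-feasible set of ratio $(1+\varepsilon)k$ can be computed in time polynomial in $|I|$ and $1/\varepsilon$.*

**Proof.** Let $\gamma=\varepsilon/3$. Enumerate $e\in N$, and let $\rho$ range over 0 and the powers $1,1+\gamma,(1+\gamma)^2,\dots$ up to twice the sum of all values. Skip the pairs for which $F(e,\rho)$ is infeasible. Put
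$$b_s=v_e^s+(1+\gamma)k\rho,\qquad S'=\{s:b_s>0\},\qquad q_i=\sum_{s\in S'}v_i^s/b_s.$$
On $U(e,\rho)$ we have $q_i\le kn$. Apply Lemma 1 to $F(e,\rho)$ and $U(e,\rho)$ with error $\gamma/(1+\gamma)$, obtaining $z$. Return the set $z+e$ of smallest maximum regret.

Take $\rho$ with $\mathrm{opt}\le\rho\le(1+\gamma)\mathrm{opt}$, and the item $e$ that Lemma 4 gives for $x^*$. Then
$$\sum_{s\in S'}\frac{R(z,s)}{b_s}\le\sum_{s\in S'}\frac{R(x^*,s)}{b_s}+\frac{\gamma}{1+\gamma}\le1.$$
So for $s\in S'$ we have $R(z,s)\le b_s$, and
$$R(z+e,s)\le(1+\gamma)k\rho\le(1+\varepsilon)k\,\mathrm{opt}.$$
If $s\notin S'$, then $\rho=0$ and all items of $U(e,\rho)$ have value 0 in scenario $s$. In that case $R(z,s)=R(x^*,s)=0$. □

Finally, we return to the instances of optimum zero. For these, the scenario optima need not be given.

**Theorem 6.** *For arbitrary $k$, there is a polynomial-time algorithm that returns a 1-feasible set $y$, and that guarantees $R_{\max}(y)\le0$ whenever $\mathrm{opt}=0$.*

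**Proof.** The algorithm maintains a feasible set $F$ and a set $U$ disjoint from it, initially $\emptyset$ and $N$. Each round either stops or removes an item from $U$. For the analysis, assume that $\mathrm{opt}=0$. We maintain the invariant $F\subseteq x^*\subseteq F\cup U$.

If $U$ is empty, return $F$. Otherwise, put
$$b_s=\max_{i\in U}v_i^s,\qquad S'=\{s:b_s>0\},\qquad q_i=\sum_{s\in S'}v_i^s/b_s,\qquad\eta=\frac1{5n}.$$
Every feasible $z$ with $F\subseteq z\subseteq F\cup U$ has no regret outside $S'$, and satisfies
$$q(x^*)-q(z)=\sum_{s\in S'}R(z,s)/b_s\ \ge0.\tag{8}$$

Let $g$ be a heaviest item of $U$. If $F+g$ is infeasible, delete $g$ from $U$ and start a new round. Otherwise, apply Lemma 1 twice, with $B=k$ and error $\eta$. This gives a set $z^+$ among the sets containing $g$, and a set $z^-$ among those omitting $g$.

If $q(z^+)<q(z^-)-\eta$, then $g\notin x^*$, and we delete $g$ from $U$. If $q(z^-)<q(z^+)-\eta$, then $g\in x^*$, and we move $g$ to $F$. In the remaining case, both sets are within $2\eta$ of $q(x^*)$, so (8) gives
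$$R(z^\pm,s)\le2\eta b_s\qquad(s\in S').$$

If $v_g^s\ge2\eta b_s$ for all $s\in S'$, return $z^-+g$, which has no positive regret.

Otherwise, fix $s\in S'$ with $v_g^s<2\eta b_s$. For every $j\in U\setminus z^+$, the set $z^+-g+j$ is feasible, and hence
$$v_j^s\le v_g^s+R(z^+,s)<4\eta b_s.$$
Let $a\in U$ have $v_a^s=b_s$. Since $4\eta<1$, we have $a\in z^+$. If $a\notin x^*$, then
$$\mathrm{val}(x^*,s)\le\mathrm{val}(z^+,s)-b_s+4\eta nb_s<\mathrm{val}(z^+,s),$$
which contradicts $R(x^*,s)=0$. So $a\in x^*$, and we move $a$ to $F$.

On any instance, $F$ stays feasible and there are at most $n+1$ rounds. □

Theorem 6 also explains the form of Theorem 2. When $\mathrm{opt}\ge1$, every set has ratio at most the sum of all values. So one extra item always achieves a ratio that is exponential in the input size. For $k\ge2$, Theorem 2 therefore cannot be extended to arbitrary functions of the input size, unlike the result of [2] for feasible solutions.
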